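\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fm}{F_{\min}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}

\title{Optimal Coverage Guarantees for Prediction Sets\\ on Out-of-Distribution Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets for out-of-distribution (OOD) data have to cover the label in a domain that was never observed. Zou and Liu achieve this for an $f$-divergence neighborhood of the convex hull of $d$ source domains. With $m$ calibration examples per source, their worst-case coverage exceeds the nominal level by order $\sqrt{\log(dm)/m}$. Later work reduces this excess to $\sqrt{\log d/m}$. In this paper, we determine how small it can be. We first compute the exact worst-case coverage of the Zou--Liu predictor, which does not depend on $d$. We then consider all valid threshold rules whose worst-case coverage has root-mean-square error at most $B/\sqrt m$. We prove that their minimax expected excess is
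\[
\sqrt{\frac1m\log\Big(1+\frac{\sqrt d}{\log B}\Big)}
\]
up to a factor $O((\log\log B)^{3/2})$, and up to a constant factor if $d$ is fixed or $d\ge(\log B)^{2+\eta}$. In particular, for fixed $d\ge2$, the best excess of a consistent rule has order $1/\sqrt{m\log m}$. A new randomized predictor attains it.
\end{abstract}

\section{Introduction}\label{sec:intro}
A model that is fitted in a few hospitals or cities is usually deployed in others. Out-of-distribution (OOD) generalization asks what data from the source domains can guarantee about such an unseen target domain. When errors are costly, one wants a set $\mathcal C(X)$ that contains the label $Y$ with probability at least $1-\alpha$ in every plausible target. One also wants the worst-case coverage to be close to $1-\alpha$, since extra coverage is paid for with larger sets.

Split conformal prediction \citep[\textbf{SCP}]{vovk05} meets both requirements for exchangeable data: with $m$ calibration examples and no ties, its coverage lies between $1-\alpha$ and $1-\alpha+1/(m+1)$. \citet{cauchois} extend SCP to an $f$-divergence ball around one source. \citet{zouliu} treat $d$ sources and all targets within $f$-divergence $\rho$ of their convex hull. Their finite-sample theorem rests on a concentration inequality and a union bound, and so requires a correction of order $\sqrt{\log(dm)/m}$. Taking the union of the per-source conformal sets, as \citet{yangjin} do, needs only an $O(1/m)$ correction of the quantile level. However, the largest of $d$ noisy quantiles is biased upward, and this \emph{max rule} still over-covers by at least order $m^{-1/2}$.

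We give two results. Theorem~\ref{thm:exact} replaces the bound of Zou and Liu by a stronger one, which is exact for equal sample sizes. Theorem~\ref{thm:main}, our main result, optimizes over all threshold rules. Table~\ref{tab} shows what it gives for rules that are consistent in a weak sense. With few sources, the order $m^{-1/2}$ can be beaten. This ceases to be possible at about $\log^2m$ sources, after which the max rule is optimal. The location of the transition comes from the fact that the Boolean AND of $d$ bits has approximate degree of order $\sqrt d$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & fixed $d\ge2$ & $d\ge(\log m)^{2+\eta}$\\
\midrule
Corrected rule of \citet{zouliu} & $\Omega(\sqrt{\log m/m})$ & $\Omega(\sqrt{\log(dm)/m})$\\
Max rule \citep{cauchois,yangjin} & $\Theta(1/\sqrt m)$ & $O(\sqrt{\log d/m})$\\
\midrule
This paper, upper bound & $O(1/\sqrt{m\log m})$ & (max rule)\\
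This paper, lower bound & $\Omega(1/\sqrt{m\log m})$ & $\Omega(\sqrt{\log d/m})$\\
\bottomrule
\end{tabular}
\caption{Excess of the expected worst-case coverage over $1-\alpha$ (Definition~\ref{def:excess}).}\label{tab}
\end{table}

We review earlier work in \S\ref{sec:related} and fix the setting in \S\ref{sec:pre}. In \S\ref{sec:over} we quantify the over-coverage of the existing rules, and in \S\ref{sec:main} we state our results. We discuss their scope in \S\ref{sec:disc} and conclude in \S\ref{sec:concl}. Appendix~\ref{sec:proofs} contains the proofs.

\section{Related Works}\label{sec:related}
\textbf{Conformal prediction under distribution shift.} The closest works are \citet{zouliu}, whose model we adopt, \citet{cauchois}, who treat $d=1$, and \citet{yangjin}, who treat $\rho=0$. Yang and Jin prove finite-sample validity of their max-$p$ aggregation, and its asymptotic optimality when the score is learned consistently. We fix the score and study the finite-sample cost of calibration. \citet{airen} and \citet{hore} use covariate information to handle more structured shifts. The Beta law of the realized coverage of SCP appears in \citet{vovk12}, and \citet{ramos} study how a shift transports this law. \citet{isaev} prove minimax bounds of order $m^{-1/2}$ for fixed-score calibration under a known covariate shift. Their loss is an absolute coverage error, whereas ours is a bias.

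\textbf{Estimation of nonsmooth functionals.} The minimum of several means has no unbiased estimator, and driving the bias to zero makes the variance diverge \citep{doss,hirano}. \citet{derumigny} give general lower bounds for such trade-offs. The method of combining polynomial approximation with moment-matching priors is due to \citet{lepski} and \citet{cailow}; see \citet{jiao} for discrete data. We use this method within each source. A minimum is not a sum over the sources, so combining them requires a further idea.

\textbf{Approximate degree.} That idea comes from \citet{nisan}, who show by Chebyshev polynomials, symmetrization and Markov's inequality that AND and OR have approximate degree $\Theta(\sqrt d)$. Our interpolation at squares is borrowed from the dual polynomial of \citet{spalek}. Our use of a one-sided inner pair of priors is modeled on the dual constructions of \citet{bunthaler}.

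\section{Preliminaries}\label{sec:pre}
\textbf{Notations.} Write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$ and $\|Z\|_2=(\E Z^2)^{1/2}$. The quantile function of a c.d.f.\ $F$ is $\cQ(u;F)=\inf\{t:F(t)\ge u\}$, and $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(f,\rho,\alpha)$.

\subsection{Out-of-Distribution Generalization}
Let $S_1,\dots,S_d$ be distributions on $\mathcal X\times\mathcal Y$. For a closed convex $f$ with $f(1)=0$ and for $P\ll Q$, let $D_f(P\Vert Q)=\int f(dP/dQ)\,dQ$. The set $\mathcal T_{f,\rho}$ of targets consists of all $T$ with $D_f(T\Vert\sum_i\lambda_iS_i)\le\rho$ for some probability vector $\lambda$.

Fix a score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and put $\mathcal C_t(x)=\{y:s(x,y)\le t\}$. Let $F_i$ be the c.d.f.\ of the score under $S_i$, let $\Fm=\min_iF_i$, and define
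\[
g(x)=\inf\Big\{z\in[0,1]:xf\Big(\frac zx\Big)+(1-x)f\Big(\frac{1-z}{1-x}\Big)\le\rho\Big\},\qquad W(t)=g(\Fm(t)).
\]
We call $W(t)$ the \emph{worst-case coverage} of $\mathcal C_t$. Every $T\in\mathcal T_{f,\rho}$ satisfies $T(Y\in\mathcal C_t(X))\ge W(t)$, and $W(t)$ is the infimum over $T$ when $\Fm(t)<1$ \citep[Lemma 18 and its proof]{zouliu}. We allow $\rho=0$, by which we mean that the targets are the mixtures of the sources and $g(x)=x$.

The function $g$ is continuous, convex and non-decreasing, and $g(0)=0$ \citep[Lemma A.1]{cauchois}. Let $g^{-1}(\tau)=\sup\{x\in[0,1]:g(x)\le\tau\}$. Throughout, $\alpha\in(0,1)$, and we assume that
\[
\beta:=g^{-1}(1-\alpha)<1 .
\]
Otherwise even the population threshold has to cover the entire support of every source. Now $g(\beta)=1-\alpha>0$. By convexity there are an interval $I=[\beta-\kappa,\beta+\kappa]\subset(0,1)$ with $\kappa>0$, and constants $c_g,C_g>0$, such that
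\begin{equation}\label{eq:g}
\begin{gathered}
c_g(x'-x)\le g(x')-g(x)\le C_g(x'-x)\quad\text{for } x\le x'\text{ in }I,\\
|g(x)-g(\beta)|\le C_g|x-\beta|\ \text{ on }[0,1],\qquad g(x)-g(\beta)\ge c_g(x-\beta)\ \text{ on }[\beta,1].
\end{gathered}
\end{equation}

\subsection{Split Conformal Prediction with Several Sources}
We observe independent calibration scores $V_{ij}\sim F_i$ for $i\in[d]$ and $j\in[m_i]$. Let $V_{i(k)}$ be the $k$-th smallest score of source $i$, and let $\hat F_{\min}$ be the minimum of the $d$ empirical c.d.f.'s. Zou and Liu use thresholds of the form
\[
\cQ(b;\hat F_{\min})=\max_{i\in[d]}V_{i(\lceil m_ib\rceil)} .
\]
Their Theorem 8 states that for $b=\beta$, any $\epsilon>0$, and a target at divergence $\rho^\star\le\rho$ from the convex hull, the marginal coverage is at least
\begin{equation}\label{eq:zl}
\Big(1-2\sum_{i=1}^de^{-2m_i\epsilon^2}\Big)\,g_{\rho^\star}(\beta-\epsilon).
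\end{equation}
Here $g_{\rho^\star}$ is $g$ with radius $\rho^\star$. Outside Theorem~\ref{thm:exact}(a) we take $m_1=\dots=m_d=m$. Their Corollary 9 then gives the \emph{corrected rule}, which uses
\[
b=\epsilon+g^{-1}\Big(\frac{1-\alpha}{1-2de^{-2m\epsilon^2}}\Big)
\]
for some $\epsilon$ such that the denominator is positive and $b\le1$. The \emph{max rule} is $\hat t=\max_iV_{i(k)}$ with $k=\lceil(m+1)\beta\rceil$. It applies the aggregation of \citet{yangjin} to the sets of \citet{cauchois}.

We will use the following consequence of the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, stated as Proposition 7 in \citet{zouliu}. For $d\ge2$ and $n$ scores per source, $\Delta_n=\sup_t|\hat F_{\min}(t)-\Fm(t)|$ satisfies
\begin{equation}\label{eq:dkw}
\PP(\Delta_n>\epsilon)\le2de^{-2n\epsilon^2},\qquad\text{and hence}\qquad\|\Delta_n\|_2\le C\sqrt{\log d/n}.
\end{equation}
If the $F_i$ are continuous, then $\hat F_{\min}(\max_iV_{i(k)})=k/n$ almost surely, so that
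\begin{equation}\label{eq:loc}
\big|\Fm(\max\nolimits_iV_{i(k)})-k/n\big|\le\Delta_n .
\end{equation}

\begin{definition}\label{def:excess}
A \emph{rule} is a threshold $\hat t\in[-\infty,\infty]$ that is a measurable function of the calibration scores and of an independent random seed.
\begin{itemize}
\item It is \emph{strongly valid} if $\E W(\hat t)\ge1-\alpha$ for all $F_1,\dots,F_d$.
\item It is \emph{$B$-stable} if $\|W(\hat t)-(1-\alpha)\|_2\le B/\sqrt m$ for all continuous $F_1,\dots,F_d$.
\item Its \emph{excess} is the supremum of $\E W(\hat t)-(1-\alpha)$ over continuous $F_1,\dots,F_d$.
\end{itemize}
The \emph{minimax excess} $\cE(m,d,B)$ is the infimum of the excess over strongly valid, $B$-stable rules.
\end{definition}

Strong validity implies the marginal guarantee $\PP(Y\in\mathcal C_{\hat t}(X))\ge1-\alpha$ for an independent test example from any $T\in\mathcal T_{f,\rho}$. It is also the property that the proof of Zou and Liu establishes. Some stability requirement is indispensable. Indeed, the useless rule that returns $+\infty$ with probability $(1-\alpha)/g(1)$, and $-\infty$ otherwise, has excess zero. We allow $B$ to be as large as a small multiple of $\sqrt m$, in which case the root-mean-square error need only be below a constant.

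\section{Existing Corrections Over-Cover in the OOD Setting}\label{sec:over}
For one source and no shift, the excess of SCP is at most $1/(m+1)$. Both multi-source rules are far from this.

\begin{proposition}\label{prop:old}
Let $d\ge2$ and $m\ge C$.
\begin{enumerate}
\item[(a)] For every admissible $\epsilon$, the corrected rule has excess at least $c\sqrt{\log(dm)/m}$.
\item[(b)] The max rule is strongly valid and $C\sqrt{\log d}$-stable. Its excess lies between $c/\sqrt m$ and $C\sqrt{\log d/m}$.
\end{enumerate}
\end{proposition}

This leaves two questions.
\begin{quote}
\emph{What is the true worst-case coverage of the threshold $\max_iV_{i(k)}$? Can another rule be valid with an excess of smaller order?}
\end{quote}

\section{Optimally Corrected SCP for OOD Data}\label{sec:main}
We answer the first question in \S\ref{sec:exact} and the second in \S\ref{sec:minimax}. The new predictor is described in \S\ref{sec:rule}.

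\subsection{Exact Coverage Guarantee for Empirical Source Distributions}\label{sec:exact}
Let $U_{(k)}\sim\mathrm{Beta}(k,m+1-k)$, let $\mathsf U$ be the uniform law on $[0,1]$, and put
\[
G_{k,m}(u)=\PP(U_{(k)}>u)=\PP(\mathrm{Bin}(m,u)<k).
\]

\begin{theorem}[Exact coverage]\label{thm:exact}
Let $k_i\in[m_i]$ and $\hat t=\max_iV_{i(k_i)}$. Let $(X,Y)\sim T\in\mathcal T_{f,\rho}$ be independent of the calibration scores.
\begin{enumerate}
\item[(a)] Let $\Gamma$ be the infimum of $\int G_{k_i,m_i}(u)\,d\nu(i,u)$ over probability vectors $\lambda$ and laws $\nu$ on $[d]\times[0,1]$ with $D_f(\nu\Vert\lambda\otimes\mathsf U)\le\rho$. Then
\[
\PP(Y\in\mathcal C_{\hat t}(X))\ \ge\ \Gamma\ \ge\ g\Big(\min_i\frac{k_i}{m_i+1}\Big).
\]
\item[(b)] Suppose that $m_i=m$ and $k_i=k$ for all $i$. Then
\[
\Gamma=\inf\Big\{\int G_{k,m}\,d\nu:D_f(\nu\Vert\mathsf U)\le\rho\Big\},
\]
and for every $d$ this is exactly the infimum of the marginal coverage over all source score distributions and targets. Moreover, $\Fm(\hat t)$ stochastically dominates $U_{(k)}$, with equality in law for some sources. In particular, $\E W(\hat t)\ge g(k/(m+1))$.
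\end{enumerate}
\end{theorem}

\begin{remark}
The ranks are arbitrary, so the theorem also applies with radius $\rho^\star$. For $k_i=\lceil m_i\beta\rceil$ and $m=\min_im_i$, it gives coverage at least $g_{\rho^\star}(\beta-\beta/(m+1))$. This always dominates \eqref{eq:zl}, which can be positive only if $\epsilon>\sqrt{\log2/(2m)}>1/(m+1)$. The rightmost bound in (a) can also be obtained by combining the arguments of \citet{cauchois} and \citet{yangjin}, and we do not claim it as new. The exact value $\Gamma$ can exceed it by order $m^{-1/2}$, even for $d=1$ (Example~\ref{ex:chi}).
\end{remark}

\subsection{The Minimax Excess}\label{sec:minimax}
In this subsection and the next, we assume that
\begin{equation}\label{eq:range}
d\ge2,\qquad C_*\sqrt{\log d}\le B\le c_*\sqrt m,
\end{equation}
where the constant $C_*$ is large enough and the constant $c_*$ is small enough. We write $L=\log B$.

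\begin{theorem}[Main theorem]\label{thm:main}
Assume \eqref{eq:range}, and let
\[
R=\sqrt{\frac1m\log\Big(1+\frac{\sqrt d}{L}\Big)}.
\]
Then
\[
c\,(\log L)^{-3/2}R\ \le\ \cE(m,d,B)\ \le\ C\,(\log L)^{3/2}R .
\]
In two regimes the bounds match up to constants.
\begin{enumerate}
\item[(a)] For fixed $d$, $\cE(m,d,B)=\Theta(1/\sqrt{m\log B})$, with constants that also depend on $d$.
\item[(b)] For $\eta>0$ and $d\ge L^{2+\eta}$, $\cE(m,d,B)=\Theta(\sqrt{\log d/m})$, with constants that also depend on $\eta$.
\end{enumerate}
\end{theorem}

Taking $B=m^{\epsilon}$ and $B=c_*\sqrt m$ in (a) gives a two-sided replacement for Corollary 9 of \citet{zouliu}.

\begin{corollary}\label{cor:main}
Fix $d\ge2$ and $\epsilon\in(0,1/2)$. For all large $m$ there is a rule such that, for all sources and all $T\in\mathcal T_{f,\rho}$,
\[
\PP(Y\in\mathcal C_{\hat t}(X))\ge\E W(\hat t)\ge1-\alpha,
\]
and such that, for continuous score distributions,
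\[
\E W(\hat t)\le1-\alpha+\frac{C_{d,\epsilon}}{\sqrt{m\log m}},\qquad\|W(\hat t)-(1-\alpha)\|_2\le m^{-1/2+\epsilon}.
\]
Conversely, every strongly valid, $c_*\sqrt m$-stable rule has excess at least $c_d/\sqrt{m\log m}$.
\end{corollary}

Theorem~\ref{thm:main} follows from the next two bounds.

\begin{proposition}[Upper bound]\label{prop:upper}
Assume \eqref{eq:range} and let $K=\min\{d,\lceil\sqrt d\log L\rceil\}$. Then
\[
\cE(m,d,B)\le C\min\Big\{\sqrt{\frac{\log d}m},\ \log d\,\sqrt{\frac K{mL}}\Big\}.
\]
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
Assume \eqref{eq:range}. For every $z$ with $1\le z\le1+\pi^{-1}\log(d-1)$,
\[
\cE(m,d,B)\ge\frac{c\,z^2}{\log d\,\sqrt{m\big(\log d+Le^{\pi z/2}/\sqrt d\big)}} .
\]
\end{proposition}

\begin{remark}
In the instances that prove Proposition~\ref{prop:lower}, one of the $F_i$ equals $\Fm$ everywhere. For $\rho=0$, $\E W(\hat t)$ is then the smallest marginal coverage over the sources. The lower bound therefore also holds when validity and excess are measured by the marginal criterion of \citet{yangjin}, for $B$-stable thresholds of a fixed score.
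\end{remark}

\subsection{The Debiased Predictor}\label{sec:rule}
If $K\log(d+1)>L/8$, we use the max rule. Otherwise, half of the data provides two thresholds, one slightly too low and one slightly too high. The other half estimates their worst-case coverages with very small bias, and we choose between them at random. The estimator comes from the following lemma.

\begin{lemma}\label{lem:est}
Let $d\ge2$, $L\ge e$ and $K=\min\{d,\lceil\sqrt d\log L\rceil\}$. Suppose that $K\log(d+1)\le L/8$ and $n\ge4L^2$. Put
\[
a=3\sqrt{L/n},\qquad\gamma=C_2\log d\,\sqrt{K/(nL)}
\]
for a suitable constant $C_2$, and let $[b-a,b+a]\subseteq I$. There is an explicit function $\hat D$ of independent counts $X_i\sim\mathrm{Bin}(n,p_i)$, $i\in[d]$, such that, whenever $p_{\min}=\min_ip_i$ lies in $[b-a,b+a]$,
\[
\big|\E\hat D-\big(g(p_{\min})-g(b)\big)\big|\le\gamma,\qquad\|\hat D\|_2\le3C_g\,a\,e^{L/4}.
\]
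\end{lemma}

Set $n=\lfloor m/2\rfloor$, $w=B/(4C_g\sqrt m)$ and $b_\pm=\beta\pm w$. Let
\[
\Lambda_g=g(b_+)-g(b_-),\qquad u_0=\frac{1-\alpha-g(b_-)}{\Lambda_g}.
\]
Ties between calibration scores are broken by independent uniform labels. The predictor has three steps.
\begin{enumerate}
\item From the first $n$ scores of each source, compute $t_\pm=\max_iV_{i(\lceil nb_\pm\rceil)}$.
\item For each source, count how many of its next $n$ scores lie below $t_\pm$. Apply Lemma~\ref{lem:est} with $b=b_\pm$ to these counts, obtaining $\hat D_\pm$.
\item Let $\Xi=2\gamma-(1-u_0)\hat D_--u_0\hat D_+$, and let $\hat u$ be the projection of $u_0+\Xi/\Lambda_g$ onto $[0,1]$. Return $t_+$ with probability $\hat u$, and $t_-$ otherwise.
\end{enumerate}

\subsection{Examples}
\begin{example}[$\chi^2$-divergence]\label{ex:chi}
Let $f(t)=(t-1)^2$ and $\rho>0$, so that $g(x)=(x-\sqrt{\rho x(1-x)})_+$. Write $\mu=k/(m+1)$, and let $U'_{(k)}$ be an independent copy of $U_{(k)}$. In Theorem~\ref{thm:exact}(b),
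\[
\Gamma\ge\mu-\sqrt{\rho\Big(\mu(1-\mu)-\tfrac12\E|U_{(k)}-U'_{(k)}|\Big)} .
\]
Consequently, for large $m$ and every $d$, the rank $k=\lceil m\beta-c\sqrt m\rceil$ already has marginal coverage at least $1-\alpha$. For the marginal guarantee alone, the quantile level can thus be lowered, whereas the earlier corrections raise it.
\end{example}

\begin{example}[A growing number of sources]
Take $B=m^{1/4}$ and $d=\lceil(\log m)^\tau\rceil$ with $\tau>0$. By Theorem~\ref{thm:main}, $\sqrt m\,\cE(m,d,B)=(\log m)^{(\tau-2)/4+o(1)}\to0$ if $\tau<2$. If $\tau>2$, then $\sqrt m\,\cE(m,d,B)=\Theta(\sqrt{\log\log m})\to\infty$.
\end{example}

\section{Discussions}\label{sec:disc}
\subsection{The Scope of the Improvement}
The debiased predictor has a smaller excess than the max rule, but its coverage fluctuates more. Theorem~\ref{thm:main}(a) shows that this cannot be avoided: for fixed $d$, an excess of $\delta/\sqrt m$ with small $\delta$ requires $B\ge\exp(c_d/\delta^2)$. The result thus also explains why the max rule is hard to improve at moderate sample sizes. We have not optimized the constants, and we make no empirical claim.

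Theorem~\ref{thm:exact} gives the exact marginal coverage, whereas Theorem~\ref{thm:main} concerns $\E W(\hat t)$. The marginal coverage of each fixed target may be larger than $\E W(\hat t)$, and we do not claim smaller sets on every instance. For unequal sample sizes, Proposition~\ref{prop:upper} applies with $m=\min_im_i$ after discarding data.

\subsection{The Difference in Proof Techniques}
Zou and Liu control all $d$ empirical c.d.f.'s simultaneously. This is unnecessary for a lower bound on coverage, because at each level only the source with the largest population quantile matters. This is the intersection--union principle of \citet{berger}, and it underlies Theorem~\ref{thm:exact}.

Concentration cannot resolve scales below $m^{-1/2}$. There we use that the expectation of a statistic is a polynomial in the source probabilities, while $\Fm$ has a kink wherever two sources tie. Informally, resolving the kink to accuracy $\delta/\sqrt m$ in one source multiplies the variance by $\exp(\Theta(\delta^{-2}))$. Approximating a minimum requires products over about $\sqrt d$ sources. The budget $\sqrt d/\delta^2\approx\log B$ then suggests the rate in Theorem~\ref{thm:main} for $d\le L^2$.

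\section{Conclusion}\label{sec:concl}
We found the exact worst-case coverage of the multi-source robust conformal predictor for equal sample sizes. We also found the minimax trade-off between the excess and the stability of valid threshold rules. Our bounds match up to constants for fixed $d$ and for $d\ge(\log B)^{2+\eta}$. Between these regimes they differ by a power of $\log\log B$, and closing this gap remains open.

\appendix
\section{Proofs}\label{sec:proofs}
We use two standard probabilistic facts. First, if $V\sim F$ and $\xi\sim\mathsf U$ are independent, then the \emph{distributional transform} $F(V-)+\xi(F(V)-F(V-))$ is uniform. Second, by the central limit theorem for sample quantiles and Fatou's lemma,
\begin{equation}\label{eq:gini}
\liminf_{m\to\infty}\sqrt m\,\E|U_{(k)}-U'_{(k)}|\ge2\sqrt{\beta(1-\beta)/\pi}\qquad\text{if }k/m\to\beta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}
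\begin{proof}
(a) Write $G_i=G_{k_i,m_i}$, and let $P_i$ and $P$ be the laws of the score under $S_i$ and $T$. By data processing, $D_f(P\Vert P_\lambda)\le\rho$ for some $P_\lambda=\sum_i\lambda_iP_i$.

Draw $\iota\sim\lambda$ and $V\sim P_\iota$, and let $U$ be the distributional transform of $V$ under $F_\iota$. Then $V\sim P_\lambda$, $(\iota,U)\sim\lambda\otimes\mathsf U$ and $U\ge F_\iota(V-)$. Now keep the conditional law of $(\iota,U)$ given $V$, but draw $V$ from $P$. By data processing, the new law $\nu$ of $(\iota,U)$ satisfies $D_f(\nu\Vert\lambda\otimes\mathsf U)\le\rho$. Since $P\ll P_\lambda$, we still have $U\ge F_\iota(V-)$ almost surely. For every $v$ and every $i$,
\[
\PP(\hat t\ge v)\ge\PP(V_{i(k_i)}\ge v)=G_i(F_i(v-)).
\]
As $G_i$ is non-increasing, the coverage $\int\PP(\hat t\ge v)\,dP(v)$ is at least $\E_\nu G_\iota(U)\ge\Gamma$.

For the second inequality, apply data processing to a coin with success probability $G_\iota(U)$. Under $\lambda\otimes\mathsf U$ the coin has mean $\bar\mu=\sum_i\lambda_ik_i/(m_i+1)$. By the definition of $g$, its mean under any feasible $\nu$ is at least $g(\bar\mu)\ge g(\min_ik_i/(m_i+1))$.

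(b) The integrand no longer depends on $i$. Taking marginals in one direction, and products with $\lambda$ in the other, gives the formula for $\Gamma$. Let $P_1=\mathsf U$, and let the other sources have scores uniform on $[-1,0]$. Then $\Fm(\hat t)=\hat t=V_{1(k)}$ has the law of $U_{(k)}$. If $D_f(\nu\Vert\mathsf U)\le\rho$, reweighting $S_1$ by $(d\nu/d\mathsf U)\circ s$ gives a target in $\mathcal T_{f,\rho}$ with coverage $\int G_{k,m}\,d\nu$. This proves both sharpness claims.

For general sources, fix $u\in(0,1)$. The number $q=\cQ(u;\Fm)=\max_i\cQ(u;F_i)$ equals $\cQ(u;F_j)$ for some non-random $j$, and $F_j(q-)\le u$. Hence
\[
\PP(\Fm(\hat t)\ge u)=\PP(\hat t\ge q)\ge G_{k,m}(F_j(q-))\ge G_{k,m}(u).
\]
This is the stochastic domination. Jensen's inequality gives $\E W(\hat t)\ge\E g(U_{(k)})\ge g(k/(m+1))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:old}}
\begin{proof}
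(a) Since $b-\epsilon<1$ and $g$ is continuous,
\[
g(b-\epsilon)=\frac{1-\alpha}{1-2de^{-2m\epsilon^2}}\ge(1-\alpha)(1+2de^{-2m\epsilon^2}).
\]
By \eqref{eq:g}, $b-\beta\ge\epsilon+cde^{-2m\epsilon^2}$. If $\epsilon^2\le\log(dm)/(8m)$, then $de^{-2m\epsilon^2}\ge(dm)^{1/4}m^{-1/2}$. Thus $b-\beta\ge c\sqrt{\log(dm)/m}$ for every $\epsilon$. Theorem~\ref{thm:exact}(b) gives $\E W(\hat t)\ge g(bm/(m+1))$, and the claim follows from \eqref{eq:g}.

(b) For large $m$ we have $k\le m$, and strong validity follows from Theorem~\ref{thm:exact}(b). By \eqref{eq:g} and \eqref{eq:loc}, $|W(\hat t)-(1-\alpha)|\le C_g(\Delta_m+2/m)$. So \eqref{eq:dkw} gives the stability and the upper bound on the excess. If all sources are uniform, then
\[
\E\Fm(\hat t)\ge\E\max\{U_{(k)},U'_{(k)}\}\ge\beta+\tfrac12\E|U_{(k)}-U'_{(k)}|.
\]
Jensen's inequality, \eqref{eq:g} and \eqref{eq:gini} give the lower bound.
\end{proof}

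\subsection{Proof of Lemma \ref{lem:est}}
We need a classical Bernstein-type estimate. Write $\|p\|=\sup_{[-1,1]}|p|$.

\begin{lemma}\label{lem:bern}
If $p$ is a polynomial of degree at most $N$, with $N\ge1$, then for $|x|\le1/2$ and $k\ge1$,
\[
|p^{(k)}(x)|\le k!\,(2eN/k)^k\|p\|\le(6N)^k\|p\|.
\]
\end{lemma}
\begin{proof}
By Bernstein's lemma \citep[Chapter 4]{devore}, $|p|\le e^{Nv}\|p\|$ on the filled ellipse in $\mathbb C$ with foci $\pm1$ and semi-axes $\cosh v$ and $\sinh v$. This convex set contains the point $2x$ and the disc of radius $v$ about $0$. It therefore contains the disc of radius $v/2$ about $x$. Apply Cauchy's estimate with $v=k/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
\textbf{Step 1: a polynomial smoothing kernel.} Let $r=1+\lceil\log d\rceil$, so that $2\le r\le L$. The number $\sqrt{nL/(8K)}/(2r)$ is at least $1$. Let $J$ be the largest odd integer not exceeding it, and put $N=2rJ$. Then
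\begin{equation}\label{eq:NJ}
N\le n,\qquad N^2/n\le L/(8K),\qquad1/J\le6r\sqrt{8K/(nL)} .
\end{equation}
Let $Z_1,\dots,Z_d$ be i.i.d.\ on $[-1,1]$, with density proportional to the Jackson-type kernel $(\mathsf T_J(z)/(Jz))^{2r}$. On $[-1,1]$, their c.d.f.\ $\Phi$ is a polynomial of degree at most $N$.

Since $|\mathsf T_J(\sin\vartheta)|=|\sin J\vartheta|$, the ratio $|\mathsf T_J(z)/(Jz)|$ is at most $\min\{1,|Jz|^{-1}\}$. It is at least $2/\pi$ for $|z|\le1/J$. Hence
\[
\E|JZ_1|^{2r-2}\le\frac{\int_{\mathbb R}\min\{1,(Jz)^{-2}\}\,dz}{(2/J)(2/\pi)^{2r}}=2(\pi/2)^{2r},
\]
and therefore
\begin{equation}\label{eq:maxZ}
\E\max_i|Z_i|\le J^{-1}\big(2d(\pi/2)^{2r}\big)^{1/(2r-2)}\le C/J .
\end{equation}

\textbf{Step 2: unbiased estimation in one source.} For $x,p\in[0,1]$, let
\[
\phi_x(p)=2\Phi\big((p-x)/2\big)-1=\E\,\mathrm{sign}(p-2Z_1-x).
\]
This is a polynomial in $p$, and Lemma~\ref{lem:bern} gives $|\phi_x^{(k)}(p)|/k!\le(eN/k)^k$. Define $\hat\phi_{x,i}$ by replacing each monomial $p^k$ of $\phi_x$ with $\binom{X_i}k/\binom nk$. Write $X_i$ as a sum of independent Bernoulli variables $\xi_1,\dots,\xi_n$. The replacement is linear, and it sends $(p-p_i)^k$ to
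\[
\binom nk^{-1}\sum_{\cJ\subseteq[n],\,|\cJ|=k}\ \prod_{j\in\cJ}(\xi_j-p_i).
\]
For $k\ge1$ these variables are centered and mutually orthogonal, with variance at most $4^{-k}/\binom nk\le(k/(4n))^k$. Expanding $\phi_x$ about $p_i$, we get $\E\hat\phi_{x,i}=\phi_x(p_i)$ and
\begin{equation}\label{eq:var}
\E\hat\phi_{x,i}^2\le1+\sum_{k\ge1}\Big(\frac{e^2N^2}{4nk}\Big)^k\le e^{2N^2/n}\le e^{L/(4K)} .
\end{equation}

\textbf{Step 3: combining the sources.} We construct a multilinear polynomial $\Pi$ of degree at most $K$ with $\Pi(1,\dots,1)=1$ and $|\Pi|\le2/L$ at all other points of $\{-1,1\}^d$. If $K=d$, take $\Pi(\sigma)=\prod_i(1+\sigma_i)/2$. Otherwise, following \citet{nisan}, take the multilinear polynomial that agrees on the cube with
\[
\mathsf T_K\Big(\frac{\sum_i(1+\sigma_i)}{2(d-1)}\Big)\Big/\,\mathsf T_K\Big(\frac d{d-1}\Big).
\]
Since $d/(d-1)\ge\cosh(1/\sqrt d)$, the denominator is at least $\cosh(K/\sqrt d)\ge L/2$, as required.

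By Parseval's identity, the coefficients of $\Pi$ are at most $1$ in absolute value. There are at most $(d+1)^K\le e^{L/8}$ of them. Let $\hat\Pi_x=\Pi(\hat\phi_{x,1},\dots,\hat\phi_{x,d})$. Independence of the sources and \eqref{eq:var} give $\|\hat\Pi_x\|_2\le e^{L/4}$. By multilinearity, $\E\hat\Pi_x=\E\Pi(\sigma)$ with $\sigma_i=\mathrm{sign}(p_i-2Z_i-x)$. Hence
\begin{equation}\label{eq:and}
\Big|\E\hat\Pi_x-\PP\big(\min_i(p_i-2Z_i)>x\big)\Big|\le2/L .
\end{equation}

\textbf{Step 4: the estimator.} The function $g$ is Lipschitz on $I$, so we may define
\[
\hat D=g(b-a)-g(b)+\int_{b-a}^{b+a}g'(x)\,\hat\Pi_x\,dx .
\]
Minkowski's inequality gives $\|\hat D\|_2\le C_ga(1+2e^{L/4})$. If $\hat\Pi_x$ is replaced by $\mathbf 1\{p_{\min}>x\}$, the right side becomes $g(p_{\min})-g(b)$. Also,
\[
\int_{\mathbb R}\Big|\PP\big(\min_i(p_i-2Z_i)>x\big)-\mathbf 1\{p_{\min}>x\}\Big|\,dx\le\E\Big|\min_i(p_i-2Z_i)-p_{\min}\Big|\le2\E\max_i|Z_i| .
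\]
By \eqref{eq:maxZ} and \eqref{eq:and}, the bias is at most $C_g(C/J+4a/L)$. By \eqref{eq:NJ}, this is at most $\gamma$ for a suitable $C_2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
By Proposition~\ref{prop:old}(b) and \eqref{eq:range}, the max rule is strongly valid and $B$-stable, and it gives the first bound. If $K\log(d+1)>L/8$, the first bound implies the second. So assume $K\log(d+1)\le L/8$, and consider the debiased predictor. By \eqref{eq:range}, $B$ is large, $n\ge4L^2$ and $w+a\le\kappa$. Thus Lemma~\ref{lem:est} applies. Suppose first that the $F_i$ are continuous.

\textbf{Stability.} Let $\Delta_n$ refer to the first half of the data. By \eqref{eq:loc}, $|\Fm(t_\pm)-b_\pm|\le\Delta_n+1/n$. Since $\hat t\in\{t_-,t_+\}$,
\[
\|W(\hat t)-(1-\alpha)\|_2\le C_g(w+\|\Delta_n\|_2+1/n)\le\frac B{4\sqrt m}+C\sqrt{\frac{\log d}m}\le\frac B{\sqrt m}.
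\]

\textbf{Validity and excess.} Let $\mathcal G=\{\Delta_n\le2\sqrt{L/n}\}$. As $d\le B$, \eqref{eq:dkw} gives $\PP(\mathcal G^c)\le2B^{-7}$. Condition on a first half in $\mathcal G$. Then $|\Fm(t_\pm)-b_\pm|\le a$, so the numbers $D_\pm=W(t_\pm)-g(b_\pm)$ satisfy $|D_\pm|\le C_ga$. The definition of $u_0$ gives
\[
(1-\hat u)W(t_-)+\hat uW(t_+)-(1-\alpha)=\big[\Xi+(1-u_0)D_-+u_0D_+\big]+\mathrm{Rem},
\]
where
\[
\mathrm{Rem}=\big((\hat u-u_0)\Lambda_g-\Xi\big)+(\hat u-u_0)(D_+-D_-).
\]
By Lemma~\ref{lem:est} with $p_i=F_i(t_\pm)$, the term in square brackets has conditional mean in $[\gamma,3\gamma]$.

By \eqref{eq:g}, $\Lambda_g\ge2c_gw$ and $u_0\in[c_u,1-c_u]$, where $c_u=c_g/(2C_g)$. The projection is therefore active only if $|\Xi|>c_u\Lambda_g$. In all cases $\hat u-u_0$ lies between $0$ and $\Xi/\Lambda_g$. Hence
\[
|\mathrm{Rem}|\le\frac{\Xi^2}{c_u\Lambda_g}+\frac{2C_ga|\Xi|}{\Lambda_g}.
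\]
We have $\gamma\le Ca$, so Lemma~\ref{lem:est} gives $\|\Xi\|_2\le CaB^{1/4}$ conditionally. The conditional mean of $|\mathrm{Rem}|$ is thus at most
\[
Ca^2B^{1/2}/w\le CLB^{-1/2}m^{-1/2}\le\gamma/2 .
\]
The last step uses $\gamma\ge c/\sqrt{mL}$ and that $B$ is large. So on $\mathcal G$, the conditional mean of $W(\hat t)-(1-\alpha)$ lies in $[\gamma/2,7\gamma/2]$.

By stability and the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes at most $\sqrt2B^{-5/2}m^{-1/2}\le\gamma/4$ in absolute value. Since $\PP(\mathcal G)\ge1/2$, we conclude that
\[
0\le\E W(\hat t)-(1-\alpha)\le4\gamma .
\]

\textbf{Atoms.} It remains to prove strong validity for arbitrary $F_i$. Let $\bar F=d^{-1}\sum_iF_i$. Let $V'_{ij}$ be the distributional transform of $V_{ij}$ under $\bar F$, computed with its tie-breaking label, and let $F'_i$ be its c.d.f. The average of the $F_i'$ is the uniform c.d.f., so each $F'_i$ is continuous. Almost surely, the order of the $V'_{ij}$ is the tie-broken order of the $V_{ij}$.

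The predictor selects one calibration score using only this order. So if it returns $\hat t=V_{ij}$ on the original scores, it returns $\hat t'=V'_{ij}\le\bar F(\hat t)$ on the transformed ones. A score above $v$ has transform at least $\bar F(v)$, with equality having probability zero. Thus $F'_l(\bar F(v))\le F_l(v)$ for all $l$ and $v$. It follows that $\Fm(\hat t)\ge\min_lF'_l(\hat t')$, and the continuous case gives $\E W(\hat t)\ge1-\alpha$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
We first construct two priors with many equal moments. The first lies almost entirely on the negative half-line, while the second has a positive atom.

\begin{lemma}\label{lem:prior}
Let $1\le z\le r\le N$, with $r$ and $N$ integers. Put $h=1/(1000Nr)$, $x_*=z^2h$ and $\Lambda=e^{\pi z}$. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$, with equal moments up to order $N$, such that
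\[
\mu_1(\{x_*\})\ge\frac1\Lambda,\qquad\int x_+\,d\mu_0\le\Lambda2^{-r}x_*,\qquad\int(x-x_*)_+\,d\mu_1\le\Lambda2^{-r}x_* .
\]
\end{lemma}
\begin{proof}
Let $\omega(x)=1+2^rx_+/h$. We claim that every polynomial $p$ of degree at most $N$ with $|p|\le\omega$ on $[-1,1]$ satisfies $|p(x_*)|\le\Lambda$.

Write $p(x)=p(0)+xp_1(x)$. For $h\le|x|\le1$ we have $|p_1(x)|\le(2+2^r)/h\le2^{r+1}/h$. For $|x|<h$, Lemma~\ref{lem:bern} gives $|p_1(x)|\le2^{r+1}/h+6Nh\|p_1\|$. Since $6Nh\le1/2$, it follows that $\|p_1\|\le2^{r+2}/h$. Now $p^{(r+1)}=xp_1^{(r+1)}+(r+1)p_1^{(r)}$, so Lemma~\ref{lem:bern} yields
\[
|p^{(r+1)}(x)|\le2(r+1)(6N)^r\,2^{r+2}/h\qquad\text{for }|x|\le r^2h .
\]
Interpolate $p$ at the nodes $-j^2h$, $j=0,\dots,r$. The interpolation error at $x_*$ is at most
\[
\frac{2(6N)^r2^{r+2}}{r!\,h}\cdot r^2h\,(2r^2h)^r=\frac{8r^2(0.024\,r)^r}{r!}\le8r^2(0.024\,e)^r\le1 .
\]
Let $\ell_0,\dots,\ell_r$ be the values at $x_*$ of the Lagrange basis polynomials. Then
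\[
|\ell_0|=\prod_{l=1}^r\Big(1+\frac{z^2}{l^2}\Big)\le\frac{\sinh\pi z}{\pi z}.
\]
For $j\ge1$ we have $\prod_{0\le l\le r,\,l\ne j}|l^2-j^2|=(r-j)!(r+j)!/2\ge(r!)^2/2$. Hence $|\ell_j|\le2z^2|\ell_0|/(z^2+j^2)$, and
\[
\sum_{j=0}^r|\ell_j|\le\frac{\sinh\pi z}{\pi z}\sum_{j\in\mathbb Z}\frac{z^2}{z^2+j^2}=\cosh\pi z .
\]
Since $|p|\le1$ at the nodes, $|p(x_*)|\le1+\cosh\pi z\le\Lambda$. This proves the claim.

Equip $C[-1,1]$ with the norm $\varphi\mapsto\sup|\varphi|/\omega$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ with $\int\omega\,d|\nu|\le\Lambda$ and $\int p\,d\nu=p(x_*)$ for all $p$ of degree at most $N$. Let $\nu=\nu_+-\nu_-$ be its Jordan decomposition. Taking $p=1$ shows that $Z:=\nu_+([-1,1])=1+\nu_-([-1,1])$, so $Z\in[1,\Lambda]$. Put
\[
\mu_0=\nu_+/Z,\qquad\mu_1=(\delta_{x_*}+\nu_-)/Z .
\]
These have equal moments up to order $N$, and $\mu_1(\{x_*\})\ge1/\Lambda$. The other two bounds follow from $\int x_+\,d|\nu|\le\Lambda2^{-r}h$ and $h\le x_*$.
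\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix a strongly valid, $B$-stable rule with excess $\varepsilon$, and let $d'=d-1$.

\textbf{Step 1: the instances.} Let $\psi(t)=(\kappa-|t-\beta|)_+$. For $\theta\in[-1,1]^{d'}$, define continuous c.d.f.'s on $[0,1]$ by
\[
F_i(t)=t-\theta_i\psi(t)\quad(i\le d'),\qquad F_d(t)=t .
\]
Then $\Fm(t)=t-M\psi(t)$, where $M=M(\theta)=\max\{0,\theta_1,\dots,\theta_{d'}\}$. This function maps $I$ into $I$. Projecting $\hat t$ onto $[0,1]$ does not change $W(\hat t)$, so we assume $\hat t\in[0,1]$. Consider the statistic $H=g(\hat t)-(1-\alpha)$, whose definition does not involve $\theta$. By \eqref{eq:g},
\[
c_gM\psi(\hat t)\le H-\big(W(\hat t)-(1-\alpha)\big)\le C_gM\psi(\hat t).
\]
For small $c_*$, stability and Chebyshev's inequality give $|W(\hat t)-(1-\alpha)|<c_g\kappa/2$ with probability at least $1/2$. On this event, $\kappa/2<\psi(\Fm(\hat t))\le2\psi(\hat t)$, because $\psi$ is $1$-Lipschitz and $M\le1$. Hence $\E_\theta\psi(\hat t)\ge\kappa/8$. With $c_0=c_g\kappa/8$ and $C_0=C_g\kappa$, we obtain
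\begin{equation}\label{eq:kink}
c_0M\le\E_\theta H\le C_0M+\varepsilon,\qquad(\E_\theta H^2)^{1/2}\le B/\sqrt m+C_0M .
\end{equation}

\textbf{Step 2: the parameters.} Let $c_1=c_0(1-\exp(-e^{-\pi}))$, and fix a constant $\zeta\in(0,1)$ with $\zeta(5C_0+6)<c_1$. Put $\Lambda=e^{\pi z}$, so that $\Lambda\le e^\pi d'$. For a large constant $C_1\ge4$, define
\[
r=\Big\lceil\log_2\frac{d'\Lambda}\zeta\Big\rceil,\quad k_0=\Big\lfloor\sqrt{\frac{\zeta d'}\Lambda}\Big\rfloor,\quad N=\Big\lceil C_1\Big(r+\frac L{k_0+1}\Big)\Big\rceil,\quad A=e^{-3/2}\sqrt{\frac Nm}.
\]
Then $z\le r\le N$, $r\le C\log d$ and $N\le C(\log d+Le^{\pi z/2}/\sqrt d)$. Also $N\le C(\log d+L)\le m$ by \eqref{eq:range}, where $c_*$ is chosen after $C_1$. So $A\le1$. Take $\mu_0,\mu_1,x_*$ from Lemma~\ref{lem:prior}, and let
\[
\delta=Ax_*=\frac{z^2}{1000\,e^{3/2}\,r\sqrt{Nm}} .
\]
It suffices to prove $\varepsilon>\zeta\delta$. Suppose instead that $\varepsilon\le\zeta\delta$.

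\textbf{Step 3: a polynomial that rises quickly.} For $u\in[0,1]$, draw $x_1,\dots,x_{d'}$ independently from $(1-u)\mu_0+u\mu_1$ and set $\theta_i=Ax_i$. Let $q(u)$ be the mean of $\E_\theta H$ under this prior. We have
\[
M\le A\sum_i(x_i)_+,\qquad M\le\delta+A\sum_i(x_i-x_*)_+,\qquad d'\Lambda2^{-r}\le\zeta .
\]
So \eqref{eq:kink} and Lemma~\ref{lem:prior} give
\begin{equation}\label{eq:q0}
q(0)\le(C_0+1)\zeta\delta,\qquad0\le q(u)\le(2C_0+1)\delta\quad\text{for }u\in[0,1].
\end{equation}
Let $u_1=\min\{1,\Lambda/d'\}$, so that $d'u_1/\Lambda\ge e^{-\pi}$. We have $M\ge\delta$ as soon as one $x_i$ equals $x_*$. Therefore
\begin{equation}\label{eq:q1}
q(u_1)\ge c_0\delta\big(1-(1-u_1/\Lambda)^{d'}\big)\ge c_1\delta .
\end{equation}

\textbf{Step 4: its high-order coefficients are negligible.} For $j\in\{0,1\}$, let
\[
\varphi_j(v)=\int\prod_{l=1}^m\big(1-Ax\psi'(v_l)\big)\,d\mu_j(x),\qquad v\in[0,1]^m .
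\]
This is the density of the sample of one source under the prior $\mu_j$. Since $\int\psi'=0$ and $\int(\psi')^2=2\kappa\le1$, moment matching gives
\[
\int(\varphi_1-\varphi_0)^2=\sum_{k>N}\binom mk(2\kappa A^2)^k\Big(\int x^k\,d(\mu_1-\mu_0)\Big)^2\le4\sum_{k>N}\Big(\frac{emA^2}k\Big)^k\le4\sum_{k>N}e^{-2k}\le e^{-2N}.
\]
Let $\bar H$ be $H$ averaged over the random seed, and let $v^i$ denote the sample of source $i$. Expanding the product density shows that $q(u)=\sum_{k=0}^{d'}q_ku^k$, where
\[
q_k=\sum_{\cJ\subseteq[d'],\,|\cJ|=k}\int\bar H\prod_{i\in\cJ}(\varphi_1-\varphi_0)(v^i)\prod_{i\in[d']\setminus\cJ}\varphi_0(v^i)\,dv^1\cdots dv^d .
\]
The density $\prod_{i\in[d']\setminus\cJ}\varphi_0(v^i)$ is a mixture of our instances, with $\theta_i=0$ for $i\in\cJ$ and $M\le A$. By \eqref{eq:kink}, the $L^2$ norm of $\bar H$ under this density is at most $\sigma:=(B+C_0\sqrt N)/\sqrt m$. The Cauchy--Schwarz inequality under the same density gives
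\[
|q_k|\le\sigma(d'e^{-N})^k\le\sigma e^{-Nk/2}.
\]
Since $N(k_0+1)\ge4L$, it follows that
\[
\sum_{k>k_0}|q_k|\le2\sigma e^{-N(k_0+1)/2}\le\frac{2\sigma e^{-N/4}}B\le\frac{2(1+C_0\sqrt N)e^{-N/4}}{\sqrt m}.
\]
On the other hand, $\delta\ge N^{-3/2}m^{-1/2}/(1000e^{3/2})$ and $N\ge C_1$. For large $C_1$, we therefore have $\sum_{k>k_0}|q_k|\le\zeta\delta$.

\textbf{Step 5: Markov's inequality.} Let $\tilde q(u)=\sum_{k\le k_0}q_ku^k$. By \eqref{eq:q0} and Step 4, $|\tilde q|\le(2C_0+2)\delta$ on $[0,1]$. Markov's inequality for polynomials \citep[Chapter 4]{devore} states that $\sup_{[0,1]}|\tilde q'|\le2k_0^2\sup_{[0,1]}|\tilde q|$. Since $k_0^2u_1\le\zeta$ and $\tilde q(0)=q(0)$,
\[
q(u_1)\le q(0)+2\zeta(2C_0+2)\delta+\zeta\delta\le\zeta(5C_0+6)\delta<c_1\delta .
\]
This contradicts \eqref{eq:q1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
For fixed $d$, Proposition~\ref{prop:upper} with $K\le d$ and Proposition~\ref{prop:lower} with $z=1$ give (a). For the remaining claims, write $\ell=\log L$.

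Suppose that $d\le L^2$. Then $R=\Theta(d^{1/4}/\sqrt{mL})$, $\log d\le2\ell$ and $K\le2\ell\sqrt d$. So Proposition~\ref{prop:upper} gives $\cE\le C\ell^{3/2}R$. Also $\log d+Le^{\pi/2}/\sqrt d\le C\ell L/\sqrt d$. So Proposition~\ref{prop:lower} with $z=1$ gives $\cE\ge c\ell^{-3/2}R$.

Suppose that $d>L^2$, and take $z=1+\pi^{-1}\log(d/L^2)$. This value is admissible because $L^2\ge2$. We have $R=\Theta(\sqrt{z/m})$ and $Le^{\pi z/2}/\sqrt d=e^{\pi/2}$. The two propositions give
\[
c\Big(\frac z{\log d}\Big)^{3/2}R\le\cE\le C\Big(\frac{\log d}z\Big)^{1/2}R .
\]
Since $\log d=\pi(z-1)+2\ell\le Cz\ell$, the general bounds follow. If $d\ge L^{2+\eta}$, then $z\ge\eta\log d/(\pi(2+\eta))$, which proves (b).
\end{proof}

\subsection{Proof of Example \ref{ex:chi}}
\begin{proof}
Write $G=G_{k,m}$. Under $\mathsf U$, the function $G$ has mean $\mu$ and variance $\mu(1-\mu)-\int_0^1G(1-G)$. Moreover, $\int_0^1G(1-G)=\frac12\E|U_{(k)}-U'_{(k)}|$. The stated bound follows by applying the Cauchy--Schwarz inequality to
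\[
\int G\,d\nu-\mu=\int(G-\mu)\Big(\frac{d\nu}{d\mathsf U}-1\Big)\,d\mathsf U .
\]
By \eqref{eq:gini}, there is a constant $c'>0$ such that, whenever $k/m\to\beta$, the bound is eventually at least $g(\mu)+c'/\sqrt m$. For $k=\lceil m\beta-c\sqrt m\rceil$, \eqref{eq:g} gives $g(\mu)\ge1-\alpha-C_g(c/\sqrt m+1/m)$. Taking $c=c'/(2C_g)$ completes the proof.
\end{proof}

\end{document}
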